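# Strong convexity from noise and optimal sample sizes in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, under log-concave noise, the curvature of an expected recourse function dominates the variance of its cost differences. The inequality holds for every log-concave law in every dimension, and its constant is sharp for Gaussian noise. We use it to answer a question of Guigues and Washington: for linear programs with any number of stages and log-concave right-hand sides, we give a strong convexity constant and, under full support, a necessary and sufficient condition for strong convexity. We also obtain quadratic cuts that need no prior strong convexity constant. We then show that sampling $N$ scenarios per stage yields a policy with excess cost $\tilde O(Tn/N)$, where $T$ is the horizon and $n$ the state dimension. This holds for linear problems with no nondegeneracy assumption, and for strongly convex problems with arbitrary distributions. A lower bound shows that the dependence on $T$, $n$ and $N$ is optimal up to logarithms.

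## 1 Introduction

In this paper, we quantify the curvature that continuous noise gives to the recourse functions of a Multistage Stochastic Program (MSP), and we determine how many scenarios such a program needs.

Stochastic Dual Dynamic Programming (SDDP), due to Pereira and Pinto (1991), approximates recourse functions by affine cuts. The SQDP method of Guigues and Washington (2025) uses quadratic cuts. Its analysis requires strongly convex costs, known strong convexity constants and finitely supported noise. Schultz (1994) showed that two-stage *linear* programs with continuous right-hand sides can have strongly convex recourse functions; see also Claus and Spürkel (2022). Guigues and Washington ask when this happens with more than two stages, with which constant, and how SQDP can handle continuous distributions.

Our results are the following.

1. **A variance inequality** (Theorem 2.1). If $F$ is jointly convex and $\Delta$-Lipschitz in a log-concave vector $\xi$, and $Q=\mathbb EF(\cdot,\xi)$, then
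$$\operatorname{Var}\big(F(x,\xi)-F(y,\xi)\big)\le128\,\kappa\Delta\,\Big[Q(x)+Q(y)-2Q\big(\tfrac{x+y}2\big)\Big].$$
Here $\kappa$ measures the concentration of $\xi$. For independent coordinates it is of the order of the largest standard deviation.

2. **A multistage form of Schultz's theorem** (Theorem 3.2). The curvature is bounded below by the covariance of the Lagrange multipliers. Under full support, strong convexity on bounded sets holds exactly when an explicit polytope has nonempty interior.

3. **Optimal sample sizes** (Theorems 4.2 and 4.3). An excess cost of $\varepsilon$ per stage is reached with $\tilde O(n\kappa\Delta/\varepsilon)$ scenarios per stage. The horizon enters only through logarithms, and no curvature constant enters at all.

Variance inequalities of this type originate in the stability theory of optimal transport, in Delalande and Mérigot (2023). Letrouit and Mérigot (2024, Theorem 2.1) prove one for compactly supported log-concave laws. Their constant is proportional to the diameter of the support, and their treatment of unbounded supports by truncation loses a logarithm. Theorem 2.1 replaces the diameter by $\kappa$ and covers unbounded supports without loss. Its proof uses the localization method of Lovász and Simonovits (1993), in the form given by Klartag (2017).

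General sample sizes for MSPs are of order $\varepsilon^{-2}$ per stage; see Shapiro and Nemirovski (2005), Shapiro (2006) and, for inventory control, Qin et al. (2026). Levi et al. (2015) obtained order $\varepsilon^{-1}$ for the newsvendor with log-concave demand, and Wang et al. (2026) study fast rates for policy regret in stochastic control. That variance bounds give fast rates for one stage is classical (Bartlett and Mendelson, 2006). With many stages, the difficulty is that the policy depends on every sample, and a stage-by-stage argument loses a factor $T$. We avoid this loss with a backward martingale and a dyadic splitting of the horizon. Our bounds complement the iteration bounds of Lan (2022), Barros and Guigues (2026) and Leclère (2026).

The paper is organized as follows. Section 2 treats one stage and Section 3 treats linear MSPs. Section 4 deals with cuts and sampling for continuous distributions, and Section 5 proves the two theorems on sample sizes. Section 6 concludes. Theorem 2.1 is proved in the appendix.

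### 1.1 Basic definitions and notation

Norms are Euclidean, $C$ and $c$ denote positive universal constants, and $\tilde O$ hides logarithmic factors. For a function $W$ on a convex set and $m=(x+y)/2$, let
$$G_W(x,y)=W(x)+W(y)-2W(m).$$
If $W$ is convex and $\beta\in\partial W(x)$, then
$$0\le G_W(x,m)+G_W(y,m)\le G_W(x,y)\le W(y)-W(x)-\langle\beta,y-x\rangle.\tag{1}$$
If $W$ is strongly convex with constant $\alpha$, then $G_W(x,y)\ge\alpha\|x-y\|^2/4$.

A random vector $\xi$ in $\mathbb R^d$ is *log-concave* if it has a log-concave density on an affine subspace. We set
$$\kappa(\xi)=\sup\{\mathbb E|w(\xi)-\mathbb Ew(\xi)| : w\text{ is 1-Lipschitz}\}.$$
Let $\xi$ be log-concave with covariance $\preceq\sigma^2I$. Then $\kappa\le C\sigma\sqrt{\log 2d}$ (Klartag, 2023). If the coordinates are independent, then $\kappa\le\sqrt{12}\,\sigma$, by the Poincaré inequality of Bobkov (1999) and tensorization. By Milman (2009), every 1-Lipschitz $w$ satisfies
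$$\mathbb E\exp\big(|w(\xi)-\mathbb Ew(\xi)|/(C\kappa)\big)\le2.\tag{2}$$

## 2 The single-stage case

### 2.1 Statement of the variance inequality

Let $\xi$ be log-concave with support $\Xi$, and let $X\subset\mathbb R^n$ be convex. Let $F:X\times\Xi\to\mathbb R$ be jointly convex and $\Delta$-Lipschitz in $\xi$, and put $Q(x)=\mathbb EF(x,\xi)$.

**Theorem 2.1.** *For all $x,y\in X$,*
$$\operatorname{Var}\big(F(x,\xi)-F(y,\xi)\big)\le K\,G_Q(x,y)\tag{3}$$
*with $K=128\,\kappa(\xi)\Delta$. If $\xi$ is Gaussian with covariance $\preceq\sigma^2I$, one can take $K=\sqrt{8\pi}\,\sigma\Delta$, and $\sqrt{8\pi}$ is optimal.*

The proof is in Appendix A.

### 2.2 Curvature and quadratic cuts

Suppose also that $F$ is $L$-Lipschitz in $x$. Let $\beta(x,\xi)\in\partial_xF(x,\xi)$ be measurable with $\|\beta\|\le L$, and let $\Sigma(x)$ be its covariance matrix.

**Corollary 2.2.** *(i) For $x$ in the interior of $X$ and every $v$,*
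$$\liminf_{h\to0}h^{-2}G_Q(x+hv,x-hv)\ge\frac4K\,v^\top\Sigma(x)v.\tag{4}$$
*If $\Sigma\succeq\gamma I$ on an open convex set $V\subset X$, then $Q$ is strongly convex on $V$ with constant $4\gamma/K$.*

*(ii) For all $x,y\in X$,*
$$Q(y)\ge Q(x)+\langle\mathbb E\beta(x,\xi),y-x\rangle+\frac{(y-x)^\top\Sigma(x)(y-x)}{2K+4L\|y-x\|}.$$

*Proof.* (i) If $h\mapsto F(x+hv,\xi)$ has a kink at $0$ with positive probability, the left side of (4) is infinite. Otherwise $[F(x+hv,\xi)-F(x-hv,\xi)]/h$ converges boundedly to $2\langle\beta,v\rangle$, and (3) gives (4). If $\Sigma\succeq\gamma I$ on $V$, the continuous function $Q-\frac{2\gamma}K\|\cdot\|^2$ has nonnegative lower symmetric second derivative along every line in $V$. It is therefore convex.

(ii) Let $v=y-x$ and $R=F(y,\xi)-F(x,\xi)-\langle\beta,v\rangle$. Then $0\le R\le2L\|v\|$, and $G_Q(x,y)\le\mathbb ER$ by (1). Hence
$$v^\top\Sigma(x)v\le2\operatorname{Var}\big(F(y,\xi)-F(x,\xi)\big)+2\mathbb ER^2\le(2K+4L\|v\|)\,\mathbb ER.\qquad\square$$

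## 3 Multistage stochastic linear programs

Let $A_t,B_t,c_t$ be deterministic, and let $b_2,\dots,b_T$ be independent integrable vectors in $\mathbb R^d$. With $\mathcal Q_{T+1}=0$, define
$$\varphi_t(z)=\inf\{c_t^\top y+\mathcal Q_{t+1}(y):A_ty=z,\ y\ge0\},\qquad q_t(\chi)=\mathbb E\varphi_t(b_t-\chi),$$
and $\mathcal Q_t(x)=q_t(B_tx)$. Following Schultz, we study $q_t$. A strong convexity constant for $q_t$, multiplied by $\lambda_{\min}(B_t^\top B_t)$, is one for $\mathcal Q_t$.

Define the polyhedra $\Lambda_T=\{\lambda:A_T^\top\lambda\le c_T\}$ and
$$\Lambda_t=\{\lambda:A_t^\top\lambda+B_{t+1}^\top\lambda'\le c_t\text{ for some }\lambda'\in\Lambda_{t+1}\}.$$
We assume complete recourse and dual feasibility.

(A) For $t=2,\dots,T$, $\{A_ty:y\ge0\}=\mathbb R^d$ and $\Lambda_t\neq\emptyset$.

**Lemma 3.1.** *Each $\Lambda_t$ is a polytope. If $\psi_t$ is its support function, then $\varphi_t-\psi_t$ is bounded, and all subgradients of $\varphi_t$ lie in $\Lambda_t$.*

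*Proof.* Duality gives $\varphi_T=\psi_T$. If the claim holds at $t+1$, then $\mathcal Q_{t+1}(y)-\psi_{t+1}(-B_{t+1}y)$ is bounded, because $\psi_{t+1}$ is Lipschitz and $b_{t+1}$ is integrable. So $\varphi_t(z)$ differs by a bounded amount from
$$\inf_{A_ty=z,\ y\ge0}\ \max_{\lambda'\in\Lambda_{t+1}}(c_t-B_{t+1}^\top\lambda')^\top y=\psi_t(z),$$
where the equality is linear programming duality. This value is finite by (A), so $\Lambda_t$ is bounded. A subgradient $\lambda$ of $\varphi_t$ satisfies $\langle\lambda,\cdot\rangle\le\psi_t+\text{const}$, and hence $\lambda\in\Lambda_t$. $\square$

### 3.1 Strong convexity of recourse functions

Let $r_t$ be the radius of a ball containing $\Lambda_t$. When $b_t$ has a density, let $\Sigma_t(\chi)$ be the covariance matrix of the multiplier $\nabla\varphi_t(b_t-\chi)$.

**Theorem 3.2.** *Assume (A). Fix $t$ and suppose that $b_t$ has a log-concave density on $\mathbb R^d$. The other right-hand sides may have any integrable laws.*

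*(i) If $\Sigma_t\succeq\gamma I$ on an open convex set $V$, then $q_t$ is strongly convex on $V$ with constant $\gamma/(32\,\kappa(b_t)\,r_t)$.*

*(ii) If $b_t$ is Gaussian with covariance $\sigma^2I$, then at every point*
$$\sqrt{\frac2\pi}\,\frac{\Sigma_t}{\sigma r_t}\ \preceq\ \nabla^2q_t\ \preceq\ \frac{\Sigma_t^{1/2}}{\sigma}.$$

*(iii) If the density is positive everywhere, the following are equivalent:*

- *$q_t$ is strongly convex on some nonempty open convex set;*
- *$q_t$ is strongly convex on every bounded convex set;*
- *$\Lambda_t$ has nonempty interior.*

*Proof.* Let $\lambda_0$ be the center of the ball. By Lemma 3.1, $F(\chi,b)=\varphi_t(b-\chi)-\langle\lambda_0,b\rangle$ is jointly convex, Lipschitz in $\chi$, and $r_t$-Lipschitz in $b$. Corollary 2.2(i) gives (i) and the lower bound in (ii).

For the upper bound, differentiate the Gaussian density. With $\lambda=\nabla\varphi_t(b_t-\chi)$,
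$$\nabla^2q_t(\chi)=\sigma^{-2}\,\mathbb E[(\lambda-\mathbb E\lambda)(b_t-\mathbb Eb_t)^\top].$$
The Cauchy–Schwarz inequality gives $(\nabla^2q_t)^2\preceq\Sigma_t/\sigma^2$, and the matrix square root is monotone.

For (iii), suppose first that $\Lambda_t$ lies in a hyperplane with normal $v$. Then $\varphi_t$ and $q_t$ are affine along $v$, so all three statements fail.

Now suppose that $\Lambda_t$ has interior points. If $v^\top\Sigma_t(\chi)v=0$, then $\langle\nabla\varphi_t,v\rangle$ is constant almost everywhere, so $\varphi_t$ is affine along $v$. Lemma 3.1 gives $\psi_t(v)+\psi_t(-v)=0$, which forces $v=0$. Thus $\Sigma_t$ is positive definite everywhere. It is continuous, because $\nabla\varphi_t$ is bounded and translation is continuous in $L^1$. Part (i) now applies on every ball. $\square$

For $t=T$, and $A_T$ without zero columns, the interior condition is Schultz's strict dual feasibility.

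**Remark 3.3.** Schultz assumes complete recourse, strict dual feasibility, integrability, and a density bounded below near $V$. Imposing these conditions stage by stage is not enough. Let $b_2$ and $b_3$ be uniform on $[-1,1]$ and $[9,11]$, and let
$$\varphi_2(z)=\min_y\{|z-y|+|y|+3\,\mathbb E|b_3-y|\}.$$
In standard form all costs are positive, so the conditions hold. The objective decreases for $y<9$, so $\varphi_2(z)=\text{const}-z$ for $z\le9$. Hence $q_2$ is affine on $[-8,\infty)$.

## 4 Extension of SQDP to continuous distributions

We now consider general convex MSPs. Let $\mathcal X_0=\{x_0\}$, and let $\mathcal X_1,\dots,\mathcal X_T\subset\mathbb R^n$, $T\ge2$, be nonempty compact convex sets of diameter at most $D$. The vectors $\xi_1,\dots,\xi_T$ are independent, and $\xi_1$ may be deterministic.

The cost $f_t(x_t,x_{t-1},\xi_t)\in\mathbb R\cup\{+\infty\}$ is a normal integrand, convex in $(x_t,x_{t-1})$. It incorporates the constraints, and variables that are not states have been minimized out. With $\mathcal Q_{T+1}=0$, the dynamic programming equations are
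$$\mathfrak Q_t(x,\xi)=\min_{y\in\mathcal X_t}\{f_t(y,x,\xi)+\mathcal Q_{t+1}(y)\},\qquad\mathcal Q_t(x)=\mathbb E\,\mathfrak Q_t(x,\xi_t).\tag{5}$$

### 4.1 Cuts

Suppose that $f_t$ is convex in all three arguments and $\xi_t$ is log-concave. In a backward pass, let $F$ be the stage value in (5) with $\mathcal Q_{t+1}$ replaced by its current convex lower model. Suppose that $F$ has Lipschitz constants $L$ in $x$ and $\Delta$ in $\xi$. At a trial point $x$, Corollary 2.2(ii) gives the valid cut
$$\mathcal Q_t(y)\ge\mathbb EF(x,\xi_t)+\langle\mathbb E\beta,y-x\rangle+\frac{(y-x)^\top\operatorname{Cov}(\beta)(y-x)}{2K+4LD}.$$
The first two terms form the SDDP cut. The third uses the same multipliers, and it is valid whether or not $\mathcal Q_t$ is strongly convex.

### 4.2 Sampling

In computations the expectations are sampled. For each $t$, draw a sample $S_t$ of $N$ copies of $\xi_t$, all draws being independent. Let $\hat{\mathfrak Q}_t$ and $\hat{\mathcal Q}_t$ solve (5) with sample averages in place of expectations. We make two assumptions, each for every value of the samples.

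(H1) If any set of expectations in (5) is replaced by sample averages, the resulting stage values are finite, $L$-Lipschitz in $x$, and integrable in $\xi_t$.

(H2) There is a constant $\omega>0$ such that, for all $t$ and $x,y\in\mathcal X_{t-1}$, the variable $u=\hat{\mathfrak Q}_t(x,\xi_t)-\hat{\mathfrak Q}_t(y,\xi_t)$ satisfies
$$\operatorname{Var}u\le\omega\,G_W(x,y),\qquad\mathbb E\,e^{|u-\mathbb Eu|/\omega}\le2,$$
where $W=\mathbb E\,\hat{\mathfrak Q}_t(\cdot,\xi_t)$ and expectations are over $\xi_t$ only.

**Proposition 4.1.** *Under (H1), Assumption (H2) holds in each of the following cases.*

*(a) Each $f_t$ is convex in all three arguments, $\xi_t$ is log-concave with $\kappa(\xi_t)\le\kappa$, and $\hat{\mathfrak Q}_t$ is $\Delta$-Lipschitz in $\xi$. Then $\omega=C\kappa\Delta$.*

*(b) Each $f_t$ is strongly convex in $(x_t,x_{t-1})$ with constant $\alpha$, and the laws are arbitrary. Then $\omega=12L^2/\alpha$.*

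*Proof.* In case (a), partial minimization preserves joint convexity, so (2) and (3) apply. In case (b), $W$ is strongly convex with constant $\alpha$, so $\alpha\|x-y\|^2/4\le G_W(x,y)\le L\|x-y\|$. Since $|u|\le L\|x-y\|$, we get $\operatorname{Var}u\le(4L^2/\alpha)G_W(x,y)$ and $|u-\mathbb Eu|\le8L^2/\alpha$. $\square$

Case (b) is the class solved by SQDP, without the finite support. Case (a) contains the linear programs with log-concave right-hand sides and
$$f_t(y,x,\xi)=\min\{c_t^\top y+g_t^\top z:A_ty+E_tz+B_tx=\xi,\ z\ge0\},$$
provided each set $\{\lambda:E_t^\top\lambda\le g_t\}$ is nonempty and lies in $\{\|\lambda\|\le\Delta\}$. For these programs (H1) holds with $L=\Delta\max_t\|B_t\|$, so no constant grows with the horizon.

A *policy* $\pi$ is a sequence of decisions $x_t(\xi_1,\dots,\xi_t)\in\mathcal X_t$ with finite expected cost $\mathcal J(\pi)$ under the true laws. Its error in the sampled stage problems is
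$$\operatorname{Err}(\pi)=\sum_{t=1}^T\mathbb E\big[f_t(x_t,x_{t-1},\xi_t)+\hat{\mathcal Q}_{t+1}(x_t)-\hat{\mathfrak Q}_t(x_{t-1},\xi_t)\big],$$
where the samples are held fixed. The usual forward-pass policy built from the functions $\hat{\mathcal Q}_t$ has $\operatorname{Err}=0$.

**Theorem 4.2.** *Assume (H1) and (H2), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the samples, every policy $\pi$ satisfies*
$$\mathcal J(\pi)-\mathcal Q_1(x_0)\le e\operatorname{Err}(\pi)+C\,\frac{T\omega}N\,\log^2(2T)\,\log(2N)\left[n\log\Big(1+\frac{2DLN}\omega\Big)+\log\frac{2T}\delta\right].$$

The following result shows that no other use of the samples does better, up to logarithms.

**Theorem 4.3.** *Let $T\ge2$ and $N\ge n\ge1$. There is a family of linear MSPs as in Proposition 4.1(a), differing only in the laws of the $\xi_t$, with $\Delta=1$, $\kappa\le C$, $L=2$ and $D=5\sqrt n$, that has the following property. Every rule that builds a policy from $N$ observations per stage has expected excess cost at least $cTn/N$ on some member of the family.*

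Neither log-concavity nor joint convexity can simply be dropped from case (a). The standard two-point argument gives an excess cost of order $N^{-1/2}$ for $|x-\xi|$ with Bernoulli $\xi$. It does the same for $x\xi$, $|x|\le1$, with Gaussian $\xi$.

## 5 Complexity analysis

### 5.1 Changing the terminal cost

Write $(\mathcal T_tW)(x)=\mathbb E\min_y\{f_t(y,x,\xi_t)+W(y)\}$. Consider the block of stages $[a,b)=\{a,\dots,b-1\}$ with a continuous convex terminal cost $W$. Its value function is $U=\mathcal T_a\cdots\mathcal T_{b-1}W$.

For a policy $\pi$ on this block started at $y$, let $x^\pi$ be its final state, and define its *regret*
$$\operatorname{reg}_W(\pi)=\mathbb E\Big[\sum_{t=a}^{b-1}f_t+W(x^\pi)\Big]-U(y)\ge0.$$
The *optimal policy* is the one that chooses the minimizer of least norm at each stage. It is measurable and has zero regret.

We say that $W'$ is *$(\theta,\epsilon)$-close* to $W$ if, for all $x,x'$,
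$$|(W-W')(x)-(W-W')(x')|\le\theta\,G_W(x,x')+\epsilon.$$

**Lemma 5.1.** *(i) If $\pi,\pi'$ start at $y,y'$ and are driven by the same noise, then*
$$\mathbb E\,G_W(x^\pi,x^{\pi'})\le G_U(y,y')+\operatorname{reg}_W(\pi)+\operatorname{reg}_W(\pi').$$

*(ii) Let $W'$ be a continuous convex terminal cost with value function $U'$. Suppose it is $(\theta,\epsilon)$-close to $W$, with $\theta<1$. Let $\pi^\circ$ be optimal for $W$ from $y$. Then, for every $\pi$ started at $y$,*
$$\operatorname{reg}_W(\pi)\le\frac{\operatorname{reg}_{W'}(\pi)+\epsilon}{1-\theta},\qquad 0\le U(y)-U'(y)-\mathbb E(W-W')(x^{\pi^\circ})\le\epsilon.$$

*Proof.* (i) The average of the two policies starts at $(y+y')/2$, so its total cost is at least $U((y+y')/2)$. Its stage costs are at most the averages of those of $\pi$ and $\pi'$. Rearranging gives the claim.

(ii) Let $\mathcal J'$ denote the total expected cost with terminal cost $W'$. By closeness and by (i) with $y'=y$,
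$$\mathcal J'(\pi)-\mathcal J'(\pi^\circ)\ge(1-\theta)\operatorname{reg}_W(\pi)-\epsilon.$$
The left side is at most $\operatorname{reg}_{W'}(\pi)$, which gives the first claim. Taking $\pi$ optimal for $W'$ gives $0\le\mathcal J'(\pi^\circ)-U'(y)\le\epsilon$, which is the second. $\square$

### 5.2 Sampling a block of stages

For $a\le b\le T+1$, let
$$U_{a,b}=\mathcal T_a\cdots\mathcal T_{b-1}\hat{\mathcal Q}_b,\qquad G_{a,b}=G_{U_{a,b}}.$$
The function $U_{a,b}$ uses the true laws on $[a,b)$ and depends only on $S_b,\dots,S_T$. It is convex and $L$-Lipschitz. Moreover $U_{a,a}=\hat{\mathcal Q}_a$ and $U_{a,T+1}=\mathcal Q_a$.

Put $\ell=4+2\log N$. There is a universal $C_0\ge2$ such that, with the notation of (H2) and $\bar u=u-\mathbb Eu$,
$$\mathbb Ee^{\lambda\bar u}\le1+C_0\lambda^2\omega\big(G_W(x,y)+\omega/N\big)\qquad\text{for }|\lambda|\le\frac1{\omega\ell}.\tag{6}$$
To see this, use $e^z\le1+z+z^2e^{|z|}/2$ and set $Y=|\bar u|/\omega$. On $\{Y\le\ell\}$ we have $e^{|\lambda\bar u|}\le e$, and the variance bound applies. On $\{Y>\ell\}$ we have $Y^2e^{|\lambda\bar u|}\le Y^2e^{Y/4}\le Ce^Y/N$, and the exponential bound applies.

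Define
$$\Gamma=\log\frac{2(T+1)^3}\delta+2n\log\Big(1+\frac{2DLN}\omega\Big),\qquad\eta=\frac{C_0\,\omega\,\ell\,\Gamma}N\ge\frac{8\omega}N.$$

The next proposition shows that the error from sampling a block is linear in its length.

**Proposition 5.2.** *Fix $\theta\in(0,1)$. With probability at least $1-\delta$, for all $a<b$, the function $\hat{\mathcal Q}_a$ is $(\theta,\,35(b-a)\eta/\theta)$-close to $U_{a,b}$.*

*Proof.* **Step 1: a backward martingale.** Let $e_s=U_{s,s+1}-U_{s,s}$. This is the true mean minus the sample mean of $\hat{\mathfrak Q}_s(\cdot,\xi)$.

For $a\le s$, let $x_{a,s}(y)$ be the final state of the optimal policy on $[a,s)$, started at $y$, with terminal cost $U_{s,s+1}$. We set $x_{s,s}(y)=y$ and
$$Z_{a,s}(y)=\mathbb E_{\xi_a,\dots,\xi_{s-1}}\,e_s\big(x_{a,s}(y)\big).$$

Both this policy and $\hat{\mathfrak Q}_s$ depend on the samples only through $S_{>s}$. Given $S_{>s}$, the difference $Z_{a,s}(y)-Z_{a,s}(m)$ is therefore the true mean minus the sample mean of the fixed function
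$$\xi\mapsto\mathbb E_{\xi_a,\dots,\xi_{s-1}}\big[\hat{\mathfrak Q}_s(x_{a,s}(y),\xi)-\hat{\mathfrak Q}_s(x_{a,s}(m),\xi)\big].$$
Lemma 5.1(i) gives $\mathbb E\,G_{s,s+1}(x_{a,s}(y),x_{a,s}(m))\le G_{a,s+1}(y,m)$. By Jensen's inequality and (6),
$$\mathbb E\big[e^{N\lambda(Z_{a,s}(y)-Z_{a,s}(m))}\,\big|\,S_{>s}\big]\le\exp\Big(NC_0\lambda^2\omega\big(G_{a,s+1}(y,m)+\omega/N\big)\Big).\tag{7}$$

Fix $a\le p<b$, let $k=b-a$, and take $\lambda=\pm\theta/(2kC_0\omega\ell)$. Divide the exponential on the left of (7) by the right side, and multiply these ratios over $s=p,\dots,b-1$. Integrating out $S_p,S_{p+1},\dots$ in this order shows that the product has mean at most one. By Markov's inequality, except with probability $2e^{-\Gamma}$,
$$\Big|\sum_{s=p}^{b-1}\big(Z_{a,s}(y)-Z_{a,s}(m)\big)\Big|\le\frac\theta{2k}\sum_{s=p}^{b-1}G_{a,s+1}(y,m)+\frac{5k\eta}{2\theta}.\tag{8}$$

Choose an $\omega/(LN)$-net in each $\mathcal X_{a-1}$, with at most $(1+2DLN/\omega)^n$ points. With probability at least $1-\delta$, inequality (8) holds for all $a\le p<b$ and all net points $y,y'$, with $m=(y+y')/2$. We work on this event.

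It suffices to check closeness on the net. Indeed, by the Lipschitz bounds, passing from net points to arbitrary points adds at most $8\omega/N\le\eta$ to the error.

**Step 2: one stage.** Take $a=p=s$ and $b=s+1$, so that $Z_{s,s}=e_s$. Adding (8) for $y$ and $y'$ and using (1) shows that $U_{s,s}$ is $(\theta,6\eta/\theta)$-close to $U_{s,s+1}$. Lemma 5.1(ii) then gives, for all $a\le s$ and at every point,
$$0\le U_{a,s+1}-U_{a,s}-Z_{a,s}\le6\eta/\theta.\tag{9}$$

**Step 3: the whole block.** Fix net points $y,y'$ with midpoint $m$. Let $G^*=\max_{a\le p\le b}G_{a,p}(y,y')$ and $H_p=U_{a,b}-U_{a,p}$. Summing (9) over $s$, and using (8) and (1), we get
$$|H_p(y)-H_p(m)|+|H_p(y')-H_p(m)|\le\frac\theta2G^*+\frac{17k\eta}\theta.\tag{10}$$
The left side bounds $|G_{a,p}(y,y')-G_{a,b}(y,y')|$. Maximizing over $p$ therefore gives
$$G^*\le2G_{a,b}(y,y')+34k\eta/\theta.$$
Substituting this in (10) with $p=a$ yields
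$$|H_a(y)-H_a(y')|\le\theta\,G_{a,b}(y,y')+34k\eta/\theta.$$
Passing from the net to all points completes the proof. $\square$

### 5.3 Proof of Theorem 4.2

Let $J=\lceil\log_2T\rceil$ and $\theta=1/(J+1)$, and work on the event of Proposition 5.2.

For a policy on $[a,b)$ with any starting state, let $R_{a,b}$ be its regret for the terminal cost $\hat{\mathcal Q}_b$. Let $\operatorname{Err}_{a,b}$ be the sum defining $\operatorname{Err}$, restricted to $[a,b)$. We claim that
$$R_{a,b}\le(1-\theta)^{-j}\big[\operatorname{Err}_{a,b}+35\,j\,(b-a)\,\eta/\theta\big]\qquad\text{whenever }1\le b-a\le2^j.\tag{11}$$

For a single stage, $R_{a,a+1}=\operatorname{Err}_{a,a+1}$. A longer block can be split at a stage $p$ into two blocks of length at most $2^{j-1}$. Conditioning on the history before $p$ gives
$$R_{a,b}=\mathbb E\,R_{p,b}+\operatorname{reg}_{U_{p,b}}\big(\pi|_{[a,p)}\big).$$
Since $\hat{\mathcal Q}_p$ is close to $U_{p,b}$, Lemma 5.1(ii) gives
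$$R_{a,b}\le\mathbb E\,R_{p,b}+\frac{R_{a,p}+35(b-p)\eta/\theta}{1-\theta}.$$
Induction on $j$ proves (11).

Finally, $R_{1,T+1}=\mathcal J(\pi)-\mathcal Q_1(x_0)$ and $(1-\theta)^{-J}\le e$. Thus
$$\mathcal J(\pi)-\mathcal Q_1(x_0)\le e\operatorname{Err}(\pi)+35e\,J(J+1)\,T\eta.\qquad\square$$

### 5.4 Proof of Theorem 4.3

Let $\mathcal X_t=[2,7]^n$, $f_1=0$, and $f_t=F(x_{t-1},\xi_t)$ for $t\ge2$, where
$$F(x,\xi)=\max_i(\xi_i-x_i)_++\frac{e^{-6}}n\sum_ix_i.$$
Put $\varepsilon=\sqrt{n/(2N)}$. The coordinates of all the $\xi_t$ are independent. Each has its own parameter $h\in\{1,1+\varepsilon\}$ and the log-concave density
$$\rho_h(z)=\frac{e^{-z-(h-1)z_+}}{n-1+1/h},\qquad z\ge-\log n.$$
Since $\rho_h(z)\le2e^{-z}/n$, each variance is at most $4$, so $\kappa\le C$. For $z\ge0$, the tail $\tau_h(z)=\int_z^\infty\rho_h$ satisfies
$$e^{-2z}/(2n)\le\tau_h(z)\le e^{-z}/n.$$

The problem separates over stages. Fix one stage and let $Q=\mathbb EF(\cdot,\xi_t)$. Then $\partial_iQ=e^{-6}/n-I_i$, where
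$$I_i(x)=\int_0^\infty\rho_{h_i}(x_i+z)\prod_{j\ne i}\big(1-\tau_{h_j}(x_j+z)\big)\,dz.$$
On $[1,8]^n$ we have $\tau_{h_i}(x_i)/2\le I_i\le\tau_{h_i}(x_i)$. So $\partial_iQ<0$ when $x_i=2$, and $\partial_iQ>0$ when $x_i=7$. A minimizer over $[2,7]^n$ is thus interior, and hence global.

On $[1,8]^n$ we also have $|\partial_iQ|\le1/n$, $\partial_i^2Q=h_iI_i\le2/n$, and $|\partial_i\partial_jQ|\le2/n^2$ for $i\ne j$. Therefore $\|\nabla^2Q\|\le4/n$. A gradient step with stepsize $n/4$ from $x\in[2,7]^n$ stays in $[1,8]^n$, so
$$Q(x)-\min Q\ge\frac n8\sum_i\big(\partial_iQ(x)\big)^2.\tag{12}$$

Changing $h_i$ from $1$ to $1+\varepsilon$ multiplies $\rho_{h_i}$ on $[2,\infty)$ by at most $(1+\varepsilon)e^{-2\varepsilon}\le e^{-\varepsilon}$. It therefore changes $\partial_iQ(x)$ by at least $c\varepsilon/n$ at every $x\in[2,7]^n$.

The densities $\rho_h$, $1\le h\le2$, form an exponential family whose statistic $z_+$ has second moment at most $2/n$. The Kullback–Leibler divergence between $N$ observations from $\rho_1$ and from $\rho_{1+\varepsilon}$ is thus at most $N\varepsilon^2/n=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

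Now choose all parameters independently and uniformly, as in Assouad's method. Given the other parameters, the law of $x_{t-1}$ depends on $h_i$ only through these $N$ observations. Hence $\mathbb E(\partial_iQ(x_{t-1}))^2\ge c\varepsilon^2/n^2$. Summing (12) over the stages gives an average excess cost of at least $c(T-1)\varepsilon^2$, which is of order $Tn/N$. $\square$

## 6 Conclusion and extensions

Under log-concave right-hand sides, a recourse function is curved in every direction in which its slopes are random. This gives a multistage version of Schultz's theorem and quadratic cuts for linear MSPs. Together with the analysis of Section 5, it also shows that the minimax excess cost from $N$ scenarios per stage is of order $Tn\kappa\Delta/N$, up to logarithms.

Several questions remain. We do not know whether the factor $\log^2T$ is necessary. Theorem 4.2 uses a separate sample for each stage, and it does not cover one sample reused across stages. Finally, we have shown that the covariance cuts are valid and dominate the affine cuts, but we have not quantified how many iterations they save.

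## Appendix A. Proof of the variance inequality

We first prove the inequality on a line, and then reduce the general case to it.

**Lemma A.1.** *Let $\zeta$ have finite variance, density $\rho$ on an interval $I$, and distribution function $H$, with $H(1-H)\le\tau\rho$ on $I$ for a constant $\tau$. Let $F_0,F_1,F_*$ be convex and $\Delta$-Lipschitz on $I$, with*
$$2F_*\big(\tfrac{z_0+z_1}2\big)\le F_0(z_0)+F_1(z_1)\qquad(z_0,z_1\in I).$$
*Then $\operatorname{Var}\big((F_0-F_1)(\zeta)\big)\le8\tau\Delta\,\mathbb E(F_0+F_1-2F_*)(\zeta)$.*

*Proof.* Conditioning on a subinterval preserves the hypothesis on $\rho$, because $pq/(p+q)$ increases in $p$ and $q$. By dominated convergence we may assume that $I$ is compact.

For $j=0,1$ and $|p|\le\Delta$, let $Z_j(p)$ be the smallest minimizer of $F_j(z)-pz$ on $I$. It is nondecreasing in $p$. Comparing derivatives shows that, for constants $c_j$,
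$$F_j(z)=c_j+\frac12\int_{-\Delta}^\Delta|z-Z_j(p)|\,dp.\tag{13}$$
Let $[a_p,b_p]$ be the interval with endpoints $Z_0(p)$ and $Z_1(p)$, and let $Z(p)$ be its midpoint.

The points $(Z_0(p),Z_1(p))$ are ordered coordinatewise. Filling the gaps by segments gives a continuous monotone curve from the lowest to the highest corner of $I^2$. Given $z\in I$, choose $(z_0,z_1)$ on this curve with $z_0+z_1=2z$. Then $z_0-Z_0(p)$ and $z_1-Z_1(p)$ never have opposite signs, so
$$2F_*(z)\le F_0(z_0)+F_1(z_1)=c_0+c_1+\int_{-\Delta}^\Delta|z-Z(p)|\,dp.$$
With $h_p(z)=\max\{0,\min(z-a_p,b_p-z)\}$, it follows that
$$F_0+F_1-2F_*\ge\int_{-\Delta}^\Delta h_p\,dp.\tag{14}$$

Let $\Pi_p$ be the projection onto $[a_p,b_p]$. By (13), $F_0-F_1$ is a constant plus $\int\pm\Pi_p\,dp$, with a sign depending on $p$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\big((F_0-F_1)(\zeta)\big)\le2\Delta\int_{-\Delta}^\Delta\operatorname{Var}\Pi_p(\zeta)\,dp.\tag{15}$$
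Write $\Pi_p(\zeta)=a_p+\int_{a_p}^{b_p}\mathbf 1_{\{\zeta>r\}}\,dr$. Since $H$ is nondecreasing,
$$\operatorname{Var}\Pi_p(\zeta)=\iint_{[a_p,b_p]^2}H(r\wedge r')\big(1-H(r\vee r')\big)\,dr\,dr'\le\tau\iint_{[a_p,b_p]^2}\rho\big(\tfrac{r+r'}2\big)\,dr\,dr'=4\tau\,\mathbb Eh_p(\zeta).$$
Combining this with (14) and (15) proves the lemma. $\square$

**Lemma A.2.** *Let $\rho=e^{-V}$ be a density on an interval. If $V$ is convex, the hypothesis on $\rho$ in Lemma A.1 holds with $\tau=4\,\mathbb E|\zeta-z|$, for any $z\in\mathbb R$. If $V''\ge1$, it holds with $\tau=\sqrt{\pi/8}$.*

*Proof.* The function $\rho\circ H^{-1}$ has derivative $-V'\circ H^{-1}$, so it is concave. With $M=\sup\rho$, this gives $\rho\ge M\min(H,1-H)$. A density bounded by $M$ satisfies $\mathbb E|\zeta-z|\ge1/(4M)$, which proves the first claim.

If $V''\ge1$, the isoperimetric inequality of Bakry and Ledoux (1996) gives $\rho\ge\Phi'(\Phi^{-1}(H))$, where $\Phi$ is the standard normal distribution function. Comparing the Gaussian measures of a square and its inscribed disc gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. This is the inequality $\Phi(1-\Phi)\le\sqrt{\pi/8}\,\Phi'$. $\square$

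We use the Euclidean case of Klartag (2017, Theorems 1.2, 1.4 and 1.5), which is trivial for $d=1$.

**Theorem A.3 (Klartag).** *Let $P$ be a probability measure on $\mathbb R^d$ with density $e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq\mu I$ for some $\mu\ge0$. Let $\phi$ satisfy $\int\phi\,dP=0$ and $\int|\phi|(1+\|z\|)\,dP<\infty$. Then there are a 1-Lipschitz function $w$ and a representation $P=\int P_I\,\nu(dI)$ as a mixture of probability measures such that, for $\nu$-almost every $I$:*

- *$\int\phi\,dP_I=0$;*
- *either $P_I$ is a point mass, or it has a density $e^{-V_I}$ with $V_I''\ge\mu$ on an interval of a line, along which $w$ increases at unit speed.*

The use of $w$ to bound the average length of these intervals is also taken from Klartag's memoir.

**Proof of Theorem 2.1.** Extend $F$ to $X\times\mathbb R^d$ by $\inf_{\xi\in\Xi}\{F(x,\xi)+\Delta\|z-\xi\|\}$. This preserves joint convexity and the Lipschitz constant. Put
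$$u=F(x,\cdot)-F(y,\cdot),\qquad g=F(x,\cdot)+F(y,\cdot)-2F\big(\tfrac{x+y}2,\cdot\big)\ge0.$$
Then $\mathbb Eg=G_Q(x,y)$. On every line, the three functions appearing in $g$ satisfy the hypotheses of Lemma A.1. A subscript $I$ indicates integration with respect to $P_I$.

*Gaussian case.* By an affine change of variables, we may assume that $\xi$ is standard normal and the Lipschitz constant is $\sigma\Delta$. Apply Theorem A.3 with $\mu=1$ and $\phi=u-\mathbb Eu$. The mean of $u$ is the same under almost every $P_I$. Lemmas A.1 and A.2 therefore give
$$\operatorname{Var}u=\int\operatorname{Var}_Iu\,d\nu\le8\sqrt{\pi/8}\,\sigma\Delta\int\mathbb E_Ig\,d\nu=\sqrt{8\pi}\,\sigma\Delta\,\mathbb Eg.$$
For optimality, take $d=1$, $F(x,\xi)=|\xi-x|$ and $x=-y=h\to0$. Then $\operatorname{Var}u\sim4h^2$ and $\mathbb Eg\sim\sqrt{2/\pi}\,h^2$, and their ratio tends to $\sqrt{8\pi}$.

*General case.* Adding a small independent Gaussian vector to $\xi$ makes its density smooth, positive and log-concave. Both sides of (3), including $\kappa$, converge as the perturbation vanishes. So we may assume that Theorem A.3 applies with $\mu=0$.

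Subtract a median from $u$. Let $B=\{u\le0\}$, $b=P(B)\ge1/2$ and $v=\mathbb Eu_+^2$. Apply Theorem A.3 to
$$\phi=u_+^2-\frac vb\,\mathbf 1_B.$$
Then $\mathbb E_Iu_+^2=(v/b)P_I(B)$. If $u'$ is an independent copy of $u$ under $P_I$, we obtain
$$\operatorname{Var}_Iu=\tfrac12\mathbb E_I(u-u')^2\ge\mathbb E_Iu_+^2\cdot P_I(B)=\frac vb\,P_I(B)^2.$$

Let $\tau_I=4\,\mathbb E_I|w-\mathbb Ew|$, so that $\int\tau_I\,d\nu\le4\kappa$. Since $w$ is an arclength parameter on $I$, Lemmas A.1 and A.2 give $\operatorname{Var}_Iu\le8\Delta\tau_I\,\mathbb E_Ig$. This bound is trivial for point masses. Hence
$$\sqrt{v/b}\;P_I(B)\le\sqrt{8\Delta\,\tau_I\,\mathbb E_Ig}.$$
Integrating over $I$ and applying the Cauchy–Schwarz inequality yields $vb\le32\,\kappa\Delta\,\mathbb Eg$. Thus $\mathbb Eu_+^2\le64\,\kappa\Delta\,\mathbb Eg$. The same argument applies to $-u$, and therefore
$$\operatorname{Var}u\le\mathbb Eu^2\le128\,\kappa\Delta\,G_Q(x,y).\qquad\square$$
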